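# Worst-case fill-in of the spectral projector of a symmetric banded matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-point method of Francisco and Gonçalves projects a symmetric banded matrix onto the positive semidefinite cone by first computing its positive spectral projector. We study how many entries this projector needs when any sparsity pattern is allowed, no spectral gap is assumed, and the error is a small fixed fraction of the norm of the identity. We construct very ill-conditioned matrices of order $n$ and semi-bandwidth $O(\log n)$ whose sign function nearly contains a Hadamard block of order proportional to $n$. Their projectors need $\Omega(n^2)$ entries in the Frobenius norm. In contrast, $O(n)$ entries always suffice when the semi-bandwidth $b$ is fixed. The worst-case number of entries per row is $2^{\Theta(\min\{b,\log n\})}$, both for the projector in the nuclear norm and for a basis that diagonalizes it in the Frobenius norm. For the projector in the Frobenius norm, our upper bound is doubly exponential in $b$.

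*MSC:* 15B48, 65F50, 65F60, 05A05

*Keywords:* Positive semidefinite cone; Spectral projector; Banded matrices; Fill-in; Entropy

---

Let $A$ be a real symmetric matrix of order $n$ and semi-bandwidth $b$, and let $P_+$ be the orthogonal projector onto the span of its eigenvectors with positive eigenvalues. The nearest positive semidefinite matrix to $A$ is $A_+=P_+A$. Francisco and Gonçalves [7] compute it through a polynomial iteration
$$B_{k+1}=\mathcal P(B_k),\qquad B_0=\frac{A+\alpha I}{2\alpha},\qquad \alpha\ge\|A\|_2, \tag{1}$$
which converges to $P_+$ when $A$ is nonsingular. The iterates fill in. In [7] they are repeatedly brought back to tridiagonal form, and these band reductions dominate the cost.

The obvious way to improve the method is to keep only the large entries of the iterates, wherever they lie. Our purpose is to find out how many entries must be kept.

The known estimates depend on the condition number $\kappa$ of $A$, which is the reciprocal of the relative gap at zero. Up to logarithmic factors, the decay bounds of Benzi, Boito and Razouk [3], refined in [4], give order $b\kappa$ entries per row. Kressner and Šušnjara [9] reduce the dependence on $\kappa$ to a logarithmic one by using hierarchical matrices. Neither approach gives a bound that is uniform in $\kappa$. Indeed, the graded tridiagonal matrices of [12] have projectors with a constant fraction of their mass near the antidiagonal. Those projectors, however, have only two large entries per row. To our knowledge, it has not been decided whether a narrow band always forces the projector to be nearly sparse.

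We prove the following two statements. Errors are measured relative to the norm of the identity.

(a) For every $k$ there is a matrix of order at most $2^{k+1}$ and semi-bandwidth less than $6k$ whose sign has a principal submatrix arbitrarily close to the Hadamard matrix of order $2^k$. So a semi-bandwidth of $6\log_2n$ can force $\Omega(n^2)$ entries on every approximation of $P_+$ with Frobenius error $1/50$.

(b) Whatever the spectrum of $A$, the projector $P_+$ can be approximated to nuclear error $\varepsilon$ with $2^{O(b/\varepsilon^2)}n$ entries. The same number suffices, with Frobenius error $\varepsilon$, for an orthogonal matrix that diagonalizes $P_+$. For $P_+$ itself in the Frobenius norm we obtain a bound that is linear in $n$ and doubly exponential in $b/\varepsilon^2$.

By (a), the exponential dependence on $b$ in (b) is necessary. The bounds for $P_+$ in (b) also hold for every iterate of (1). They are existence results, and we do not give a fast algorithm for finding the entries.

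Section 1 fixes the measures of fill-in. The example is built in Section 2. Section 3 shows that the Gram–Schmidt process, applied to the columns of a banded matrix in any order, produces a nearly sparse orthogonal factor. Section 4 deduces (b), and Section 5 collects the consequences and the remaining questions.

## 1. Notation and preliminaries

We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm in base two, and $C$ for positive absolute constants that may change from line to line. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The number of nonzero entries of $X$ is $\operatorname{nnz}(X)$, and $X[S,T]$ is the submatrix with rows $S$ and columns $T$. For $b\ge1$, let $\mathcal B(n,b)$ be the set of real symmetric matrices of order $n$ with $A_{xy}=0$ for $|x-y|>b$. If $A$ is nonsingular, then $\operatorname{sgn}(A)=2P_+-I$.

The fill-in of the projector is measured by
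$$s_F(A,\varepsilon)=\min\{\operatorname{nnz}(X)/n:\ \|P_+-X\|_F\le\varepsilon\sqrt n\},$$
$$s_*(A,\varepsilon)=\min\{\operatorname{nnz}(X)/n:\ \|P_+-X\|_*\le\varepsilon n\}.$$

For the factored form, let $s_U(A,\varepsilon)$ be the least $s$ for which there exist

- an orthogonal matrix $U=[U_+\ U_-]$ with $P_+=U_+U_+^\top$, and
- a matrix $\widetilde U=[\widetilde U_+\ \widetilde U_-]$ whose columns are unit vectors with at most $s$ nonzero entries,

such that $\|U-\widetilde U\|_F\le\varepsilon\sqrt n$. Taking $X=\widetilde U_+\widetilde U_+^\top$ and using $\|YZ\|_*\le\|Y\|_F\|Z\|_F$, we get
$$s_*(A,2\varepsilon)\le s_U(A,\varepsilon)^2. \tag{2}$$

If the symmetric matrices $M$ and $M'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$, then for every function $f$
$$\|f(M)-f(M')\|_F^2=\sum_{i,j}|f(\lambda_i)-f(\lambda_j')|^2\,(u_i^\top u_j')^2. \tag{3}$$

We also need two facts about random sets. A random set $T\subseteq[n]$ is *determinantal* with kernel $F$, where $0\preceq F\preceq I$, if $\Pr(S\subseteq T)=\det F[S,S]$ for all $S$.

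First, for $G\succeq0$, the distribution $\Pr(T)=\det G[T,T]/\det(I+G)$ is determinantal with kernel $G(I+G)^{-1}$. This is standard.

Second, if two kernels commute and $F\preceq F'$, then the first set is stochastically dominated by the second [11, Theorem 8.1]. By Strassen's theorem, the two sets can then be coupled so that $T\subseteq T'$.

## 2. Banded matrices with a dense projector

Let
$$H_1=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad H_k=H_{k-1}\otimes H_1,\qquad H_0=[1].$$
The matrix $H_k$ is symmetric and orthogonal, and all its entries have modulus $2^{-k/2}$.

We first realize $H_k$ in a larger class than the banded one. Let $\mathcal G_r$ be the class of symmetric matrices with an arbitrary diagonal and with
$$M_{xy}=u_x^\top v_y\quad(x<y)$$
for some *generators* $u_x,v_x\in\mathbb R^r$. Let $\mathcal S_r$ be the closure of $\{\operatorname{sgn}(M): M\in\mathcal G_r\text{ nonsingular}\}$.

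As in [12], we use strongly graded matrices. The following standard observation describes their sign.

**Lemma 2.1.** *Let $M=\begin{bmatrix}K&F^\top\\F&D\end{bmatrix}$ be symmetric, with $K$ and $M/K=D-FK^{-1}F^\top$ nonsingular. Put $M_t=\Delta_tM\Delta_t$, where $\Delta_t=I\oplus tI$. Then $\operatorname{sgn}(M_t)\to\operatorname{sgn}(K)\oplus\operatorname{sgn}(M/K)$ as $t\to0$.*

**Proof.** We have $M_t\to K\oplus0$ and $t^2M_t^{-1}\to0\oplus(M/K)^{-1}$. Take a continuous function $\varphi$ that vanishes near zero and equals the sign near the spectra of $K$ and $(M/K)^{-1}$. For small $t$,
$$\operatorname{sgn}(M_t)=\varphi(M_t)+\varphi(t^2M_t^{-1}),$$
and we pass to the limit. □

Interleaving two matrices of $\mathcal G_r$ normally doubles $r$. The key point is that their signs can be interleaved with no increase of $r$.

**Proposition 2.1.** *Let $[n]$ be the disjoint union of two arbitrary sets $J'$ and $J''$. Let $S',S''\in\mathcal S_r$ have orders $|J'|$ and $|J''|$. Then the matrix that equals $S'$ on $J'\times J'$, equals $S''$ on $J''\times J''$, and vanishes elsewhere belongs to $\mathcal S_r$.*

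**Proof.** Consider one step of symmetric Gaussian elimination on a matrix $M\in\mathcal G_r$, with pivot $a=M_{pp}\notin\{0,u_p^\top v_p\}$. The matrix $G=I-v_pu_p^\top/a$ is invertible. For $x<y$, the new entry $M_{xy}-M_{xp}M_{py}/a$ equals
$$\begin{cases}
u_x^\top\,(v_y-v_pv_p^\top u_y/a), & x<y<p,\\
u_x^\top\, G\,v_y, & x<p<y,\\
(u_x-u_pu_p^\top v_x/a)^\top v_y, & p<x<y.
\end{cases}$$
So the Schur complement lies in $\mathcal G_r$, with generators
$$\begin{cases}
\big(u_x,\ v_x-v_pv_p^\top u_x/a\big), & x<p,\\
\big(G^{-\top}(u_x-u_pu_p^\top v_x/a),\ Gv_x\big), & x>p.
\end{cases}\tag{4}$$
In both cases $(u_x,v_x)$ undergoes an invertible linear map that depends only on $a$, $u_p$ and $v_p$.

Now take nonsingular $M',M''\in\mathcal G_r$ whose signs are close to $S'$ and $S''$. We define $M\in\mathcal G_r$ of order $n$ as follows. On $J'$ we use the generators and the diagonal of $M'$. On $J''$ we leave them free for the moment.

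Eliminate the indices of $J'$ one at a time. The generators and pivots on $J'$ evolve independently of the data on $J''$. Each step forbids at most two values of the corresponding diagonal entry of $M'$. Hence all the steps are allowed after an arbitrarily small change of that diagonal.

By (4), the final generators at each $x\in J''$ are an invertible linear image of the initial ones. We choose the initial generators so that the final ones are those of $M''$. We then choose the diagonal on $J''$ so that $M/M'=M''$.

The class $\mathcal G_r$ is invariant under diagonal congruence. The claim therefore follows from Lemma 2.1 and the continuity of the sign at nonsingular matrices. □

**Proposition 2.2.** *$H_k\in\mathcal S_k$ for every $k\ge0$.*

**Proof.** The case $k=0$ is clear. Suppose $H_{k-1}\in\mathcal S_{k-1}$. Place $H_{k-1}$ on the odd indices and $-H_{k-1}$ on the even ones. By Proposition 2.1, there is a nonsingular $M\in\mathcal G_{k-1}$ whose sign is as close as we wish to $H_{k-1}\otimes\operatorname{diag}(1,-1)$.

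Write $H_1=R_0\operatorname{diag}(1,-1)R_0^\top$ with $R_0$ orthogonal, and put $R=I\otimes R_0$. The sign of $RMR^\top$ is then close to $H_k$.

Outside its $2\times2$ diagonal blocks, $RMR^\top$ has the generators $\sum_yR_{xy}u_y$ and $\sum_yR_{xy}v_y$. It is therefore the sum of a matrix of $\mathcal G_{k-1}$ and a symmetric tridiagonal matrix $T$. The matrix $T$ is the limit, as $\tau\to0$, of the matrices of $\mathcal G_1$ with the same diagonal and with entries $T_{x,x+1}\tau^{y-x-1}$ for $x<y$. Hence $RMR^\top$ is a nonsingular limit of matrices of $\mathcal G_k$, and its sign lies in $\mathcal S_k$. □

To return to banded matrices we use the familiar embedding of a semiseparable matrix into a larger banded one (see, e.g., [2]).

**Theorem 2.1.** *Let $k\ge1$ and $N=2^k$, let $m$ divide $N$, and let $\eta>0$. There is a nonsingular symmetric matrix of order $N(1+2k/m)$ and semi-bandwidth less than $m+2k$ whose sign has a principal submatrix within $\eta$ of $H_k$ in the spectral norm.*

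**Proof.** Take a nonsingular $M\in\mathcal G_k$ with $\|\operatorname{sgn}(M)-H_k\|_2<\eta$. Split $[N]$ into $p=N/m$ consecutive groups. Let $U$ and $V$ be block diagonal with $p$ blocks of size $m\times k$, the rows of the blocks being the generators $u_x^\top$ and $v_x^\top$ respectively.

Let $E$ be the matrix of order $pk$ with blocks $I_k$ on the diagonal and $-I_k$ just below it. Every block of $E^{-1}$ on or below the diagonal is $I_k$. Therefore
$$D=M-VE^{-1}U^\top-UE^{-\top}V^\top$$
is block diagonal with blocks of order $m$. Define
$$\widehat M=\begin{bmatrix}0&-E&U^\top\\-E^\top&0&V^\top\\U&V&D\end{bmatrix}.$$
Its leading block $K$ of order $2pk$ is nonsingular, and $\widehat M/K=M$.

Reorder the indices group by group. Each group lists its $k$ indices from the first block row, then its $m$ indices from the third, and then its $k$ indices from the second. Different groups are coupled only by the subdiagonal blocks of $E$, whose nonzero entries now lie at distance $k$ from the diagonal. So the semi-bandwidth is less than $m+2k$.

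The scaling of Lemma 2.1 preserves this pattern. For small $t$ it gives the required matrix. □

If $k\ll m\le N$, the Hadamard block occupies almost the whole matrix. For the lower bounds it is enough to take $m$ of order $k$.

**Theorem 2.2.** *Let $n\ge4$, $b\ge6$ and $k=\min\{\lfloor b/6\rfloor,\lfloor\log n\rfloor-1\}$. There is a nonsingular $A\in\mathcal B(n,b)$ such that*
$$1+s_F(A,\tfrac1{50})\ge\frac{2^k}5,\qquad 1+s_*(A,\tfrac1{50})\ge\frac{2^{k/2}}{512},\qquad 1+s_U(A,\tfrac1{100})^2\ge\frac{2^{k/2}}{512}.$$
*In particular, $s_F(A,\frac1{50})\ge n/20-1$ when $b\ge6\log n$.*

**Proof.** Put $N=2^k$. Apply Theorem 2.1 with $\eta=1/100$ and with $m$ the power of two in $[2k,4k)$, which divides $N$. The resulting matrix has order at most $2N$ and semi-bandwidth less than $6k$. Let $A$ be the direct sum of $\lfloor n/(2N)\rfloor$ copies of it and an identity matrix.

Then $S=\operatorname{sgn}(A)$ has a principal submatrix of order at least $n/4$ that is within $1/100$ of $I\otimes H_k$. Let $\widehat H$ be the matrix of order $n$ that equals $I\otimes H_k$ in those positions and vanishes elsewhere. Given $X$ with $\operatorname{nnz}(X)=sn$, put $Y=2X-I$, so that $\operatorname{nnz}(Y)\le(s+1)n$.

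Suppose that $\|P_+-X\|_F\le\sqrt n/50$. The entries of $\widehat H$ at which $Y$ vanishes have sum of squares at least $n/4-(s+1)n/N$. This sum is also at most $(0.04+0.01)^2n$. The first bound follows.

Suppose instead that $\|P_+-X\|_*\le n/50$, and put $t=32(s+1)$. At most $n/32$ rows and $n/32$ columns of $Y$ have more than $t$ nonzero entries. Let $T$ be $\widehat H$ with those rows and columns set to zero. Then $\|T\|_2\le1$ and $\operatorname{Trace}(T^\top\widehat H)\ge3n/16$, so
$$\operatorname{Trace}(T^\top Y)\ge\Big(\frac3{16}-\frac1{100}-\frac1{25}\Big)n\ge\frac n8 .$$
This trace is unchanged if $T$ is replaced by its restriction $T_0$ to the pattern of $Y$. Every row and column of $T_0$ has at most $t$ nonzero entries, each of modulus $N^{-1/2}$. Hence $\|T_0\|_2\le t/\sqrt N$. Since $\|Y\|_*\le2n$, we obtain $t\ge\sqrt N/16$, which is the second bound. The third follows from (2). □

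These bounds are invariant under reordering. They also apply to the output of the band reductions in [7]. Suppose $P_+$ is approximated by $Q\widetilde BQ^\top$, where $\widetilde B$ has at most $w$ nonzero entries per row and $Q$ has at most $s$ per column. The product has at most $ws^2n$ nonzero entries. Thus keeping $\widetilde B$ narrow moves the fill-in to the accumulated factor $Q$.

## 3. Entropy analysis

For an orthogonal matrix $Q$ of order $n$, let
$$\operatorname{Ent}(Q)=\sum_{x,j}Q_{xj}^2\log\frac1{Q_{xj}^2}.$$
Ailon [1] used this quantity to bound from below the number of rotations in a Fourier transform. Here it controls the small entries: for $K>1$,
$$\sum_{Q_{xj}^2<1/K}Q_{xj}^2\le\frac{\operatorname{Ent}(Q)}{\log K}. \tag{5}$$

Call a permutation $\sigma$ a *pivot order* of $Q$ if $\det Q[\sigma([j]),[j]]\ne0$ for every $j$. These are the row orders in which Gaussian elimination does not break down. Let $\nu(Q)$ be their number.

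The first step bounds the entropy by this purely combinatorial quantity. We differentiate an interpolation inequality at its endpoint, a device due to Hirschman [8].

**Proposition 3.1.** *Every real orthogonal matrix satisfies $\operatorname{Ent}(Q)\le2\log\nu(Q)$.*

**Proof.** Let $q_1,\dots,q_n$ be the columns of $Q$. Put $\psi_j=q_1\wedge\dots\wedge q_j$ and $\psi_0=1$. Each $\psi_j$ is a unit vector, with coordinates $\psi_j(S)=\det Q[S,[j]]$ for $|S|=j$.

Call $S$ *admissible* if $\psi_{|S|}(S)\ne0$. Write $S\lessdot S'$ if both sets are admissible and $S'$ is $S$ with one element added. By Laplace expansion, every nonempty admissible set has a predecessor. By extending an independent set of rows, every admissible set other than $[n]$ has a successor.

For admissible $S$, let $u(S)\ge1$ count the $\lessdot$-chains from $\emptyset$ to $S$, and let $v(S)\ge1$ count those from $S$ to $[n]$. Then, for $S'\neq\emptyset$ and $S\ne[n]$ respectively,
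$$\sum_{S:\,S\lessdot S'}\frac{u(S)}{u(S')}=1,\qquad\sum_{S':\,S\lessdot S'}\frac{v(S')}{v(S)}=1. \tag{6}$$
Put $w=v/u$, so that $w(\emptyset)=\nu(Q)$ and $w([n])=1/\nu(Q)$.

Fix $j$. Let $a(z)\in\mathbb C^n$ have coordinates $\operatorname{sgn}(Q_{xj})|Q_{xj}|^{1-2z}$, taken to be zero where $Q_{xj}=0$. Define
$$G(z)=\big\langle (w^{-z}\psi_{j-1})\wedge a(z),\ w^z\psi_j\big\rangle .$$
Here the powers of $w$ act coordinatewise on the admissible sets, and the pairing is bilinear. The function $G$ is entire, is bounded on $0\le\operatorname{Re}z\le1/2$, is real on the real axis, and satisfies $G(0)=1$.

If $\operatorname{Re}z=0$, the three vectors in the definition have norm one. Since $\|\phi\wedge a\|\le\|\phi\|\,\|a\|$ for $a\in\mathbb C^n$, we get $|G(z)|\le1$.

If $\operatorname{Re}z=1/2$, the coordinates of $a(z)$ have modulus at most one. The Cauchy–Schwarz inequality and (6) then give
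$$|G(z)|\le\sum_{S\lessdot S',\ |S'|=j}|\psi_{j-1}(S)|\sqrt{\frac{v(S')}{v(S)}}\cdot|\psi_j(S')|\sqrt{\frac{u(S)}{u(S')}}\le1 .$$

By the three-lines theorem, $|G|\le1$ on the whole strip. Hence $G'(0)\le0$.

The map $\phi\mapsto\phi\wedge q_j$ sends $\psi_{j-1}$ to $\psi_j$, and its adjoint sends $\psi_j$ to $\psi_{j-1}$. With $\mu_j=\sum_S\psi_j(S)^2\log w(S)$, the product rule therefore yields
$$\frac{G'(0)}{\ln2}=-\mu_{j-1}+\sum_xQ_{xj}^2\log\frac1{Q_{xj}^2}+\mu_j .$$
Summing over $j$, we obtain $\operatorname{Ent}(Q)\le\mu_0-\mu_n=2\log\nu(Q)$. □

**Example 1.** For $Q=H_1$ we have $\operatorname{Ent}(Q)=2$ and $\nu(Q)=2$. So the constant in Proposition 3.1 cannot be lowered.

The second step is a count of permutations. Write $h_\pi(x,j)=\#\{i\le j:\pi(i)\le x\}$.

**Proposition 3.2.** *Let $\pi$ be a permutation of $[n]$ and let $r\ge1$ be an integer. At most $2^{168rn}$ permutations $\sigma$ satisfy $|h_\sigma(x,j)-h_\pi(x,j)|\le r$ for all $x$ and $j$.*

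**Proof.** Put $R=4(r+1)$. We describe a process driven by $\pi$ and $\sigma$, and show that it takes at most $5Rn$ steps. We then show that a decoder who knows only $\pi$ and $r$ can guess each step with constant probability.

*The process.* We maintain $R$ piecewise constant functions with values in $\{0,1\}$, called *tracks*. Initially, track $c$ is constant on $(-c,\,n+1+c)$. Half of the tracks are equal to $0$, and half to $1$. The ends of the domains are called *terminals*. A *run* is a maximal open interval on which a track is constant.

After stage $j$, the tracks will have altogether one upward jump at each point $\pi(i)$ and one downward jump at each point $\sigma(i)+\frac12$, for $i\le j$, and no other jumps. By the hypothesis, their sum then lies between $R/2-r$ and $R/2+r+1$ on $(0,n+1)$. Consequently,
$$\text{at every point of }(0,n+1)\text{ that is not a jump, each value is taken by at least }R/4\text{ tracks.} \tag{7}$$

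In stage $j$, put $s=\pi(j)$ and $e=\sigma(j)+\frac12$. Let $\beta=0$ if $s<e$, and $\beta=1$ otherwise. Select a track with value $\beta$ at $s$, and let $I$ be its run containing $s$. While $e\notin I$, repeat the following.

Let $z$ be the endpoint of $I$ between $s$ and $e$. By the choice of $\beta$, it is an upward jump. Select a track that has value $\beta$ immediately beyond $z$ in the direction of $e$. This track has no jump at $z$, so it has a run $J$ containing $z$. There are two cases.

- If $J\supset I$, replace $I$ by $J$.
- Otherwise, *exchange* the parts of the two tracks to the right of a point of $I\cap J$ close to $z$. This turns the runs $I,J$ into $I\cup J$ and $I\cap J$. It preserves all other runs and the sum of the tracks. Replace $I$ by $I\cup J$.

Once $I$ contains $e$, flip the value of its track between $s$ and $e$. This creates the two required jumps and ends the stage.

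*The number of selections.* The following bounds hold however the tracks are selected. A run abandoned in the first case contains $s$ and stays inside the current $I$, so it is not touched again during the stage. At most $R$ runs contain $s$. Hence each stage makes at most $R$ selections that do not lead to an exchange, including the initial one.

Runs of the same value have distinct endpoints. Say that two such runs *cross* if one contains exactly one endpoint of the other. Let $\Phi$ be the number of crossing pairs. Initially $\Phi=0$.

An exchange involves four endpoints $a_1<a_2<a_3<a_4$. It replaces the pairs $\{a_1,a_3\},\{a_2,a_4\}$ by $\{a_1,a_4\},\{a_2,a_3\}$, which removes one crossing. Any third run contains a consecutive block of the $a_i$. The number of pairs that it separates is unchanged, except for the block $\{a_2,a_3\}$, where it decreases. So every exchange lowers $\Phi$.

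A flip does not change the number of crossings of a run in another track that contains neither $s$ nor $e$. Fewer than $2R$ runs in other tracks contain $s$ or $e$, and each gains at most two crossings. So a flip raises $\Phi$ by at most $4R$.

There are therefore at most $4Rn$ exchanges, and at most $5Rn$ selections in all.

*The decoder.* For each track, the decoder stores the ordered list of its terminals and jumps. Terminals and upward jumps are stored with their positions. The downward jump at $\sigma(i)+\frac12$ is stored only as the label $i$.

Suppose a track is known to have value $\beta$ at a given point. If $\beta=0$, the run containing the point ends at the next upward jump or terminal. If $\beta=1$, it begins at the previous one. In both cases the decoder can locate this run in its list. The points $s$ and $z$ have known positions. Hence the decoder can perform every exchange and flip on its lists, provided that it is given three items for each selection:

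- the selected track;
- one bit, which is $\beta$ for the initial selection of a stage, and otherwise tells which case occurs;
- one bit telling whether the stage ends.

Let the decoder guess these items uniformly at random, stopping without output if a guess is inconsistent. Any track with the right value is a valid selection. So by (7), each triple of guesses is valid for $\sigma$ with conditional probability at least $1/16$.

At the end, the decoder guesses for each $x\in[n]$ which track jumps at $x+\frac12$. If these guesses are correct, the ordered lists match the labels with their positions, and the decoder outputs $\sigma$.

Each $\sigma$ in the statement is thus output with probability at least $16^{-5Rn}R^{-n}\ge2^{-21Rn}$. These events are disjoint, and $R\le8r$. □

The order $rn$ of the exponent cannot be reduced in general. For $n=2^k$, the permutations given by $(0,k,2)$-nets are within $O(k)$ of one another in the above sense, and there are $2^{kn/2}$ of them. They form the large Bruhat hypercubes of [6].

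**Theorem 3.1.** *Let $A$ be a nonsingular real matrix of order $n$ with $A_{xy}=0$ for $|x-y|>b$, where $b\ge1$. Let $Q$ be obtained by orthonormalizing the columns of $A$ in any order. Then*
$$\operatorname{Ent}(Q)\le336\,bn .$$

**Proof.** Let $\pi$ be the order of the columns, and let $\sigma$ be a pivot order of $Q$. The first $j$ columns of $Q$ span the same space as the columns $\pi([j])$ of $A$. So $\det A[\sigma([j]),\pi([j])]\neq0$.

A nonzero term of this determinant gives a bijection from $\sigma([j])$ to $\pi([j])$ that moves each index by at most $b$. Hence $|h_\sigma-h_\pi|\le b$. Now apply Propositions 3.1 and 3.2. □

Localization of the orthogonal factor is known for boundedly invertible operators with off-diagonal decay [10]. Theorem 3.1 gives a weaker form of sparsity, but it does not involve the condition number.

## 4. Symmetric banded matrices without a spectral gap

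We next choose the order of the columns so that $Q$ nearly diagonalizes $\log|A|$. The expected projector in the proof is known from determinantal column selection; see [5].

**Proposition 4.1.** *Let $A$ be symmetric and nonsingular, and put $L=-\log|A|$. For some order of the columns of $A$, their orthonormalization $Q$ satisfies*
$$\|L-QDQ^\top\|_F^2\le6n$$
*with a real diagonal matrix $D$.*

**Proof.** Let $A_T$ consist of the columns of $A$ indexed by $T$, and let $\Pi_T$ be the orthogonal projector onto their span. For $t>0$, draw $T$ with probability
$$t^{|T|}\det(A_T^\top A_T)/\det(I+tA^2).$$
This set is determinantal with kernel $F_t=tA^2(I+tA^2)^{-1}$.

For a vector $y$, the Gram determinant of $[A_T\ y]$ is $\det(A_T^\top A_T)\,y^\top(I-\Pi_T)y$. By the Cauchy–Binet formula,
$$\mathbb E\,y^\top(I-\Pi_T)y=\frac{\det(I+tA^2+yy^\top)-\det(I+tA^2)}{\det(I+tA^2)}=y^\top(I+tA^2)^{-1}y .$$
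Thus $\mathbb E\,\Pi_T=F_t$.

The kernels $F_t$ commute and increase with $t$. We join the couplings of Section 1 into a Markov chain and obtain sets $T_k\subseteq T_{k+1}$, $k\in\mathbb Z$, where $T_k$ corresponds to $t=4^k$. Almost surely $T_k=\emptyset$ for all small $k$ and $T_k=[n]$ for all large $k$. Order the columns by the time at which they enter, breaking ties arbitrarily. Then
$$M=\sum_kk\,(\Pi_{T_k}-\Pi_{T_{k-1}})$$
has the form $QDQ^\top$.

Let $\xi$ be a random variable with the logistic distribution function $g(y)=(1+4^{-y})^{-1}$. Its second moment is $\pi^2/(3\ln^24)<2$. Note that $F_{4^k}=g(kI-L)$. So for a unit eigenvector $u$ of $L$ with eigenvalue $\ell$,
$$\mathbb E\|(M-L)u\|^2=\sum_k(k-\ell)^2\big(g(k-\ell)-g(k-1-\ell)\big)=\mathbb E(\lceil\xi+\ell\rceil-\ell)^2\le(1+\sqrt2)^2<6 .$$
Sum over an eigenbasis of $L$, and choose an outcome that does not exceed the mean. □

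The matrix $Q$ separates the eigenvalues by magnitude, but not by sign. To separate the signs we cut the band at places that depend on the magnitude. Define $\chi(\lambda)=\max\{0,1-|\log\lambda|\}$ for $\lambda>0$, and $\chi(\lambda)=0$ otherwise.

**Lemma 4.1.** *Let $A\in\mathcal B(n,b)$. Let $A'$ be its block diagonal part for a partition of $[n]$ into $c+1$ intervals. For every real $t$,*
$$\|\chi(tA)-\chi(tA')\|_F^2\le Cbc .$$

**Proof.** Every deleted entry lies in one of the $b$ rows or $b$ columns that precede a cut. Hence $\operatorname{rank}(A-A')\le2bc$.

Let $\rho(\lambda)=(\lambda-\mathrm i)^{-1}$. By the resolvent identity, $\rho(tA)-\rho(tA')$ has rank at most $2bc$. Its spectral norm is at most $2$, so its squared Frobenius norm is at most $8bc$.

Since $\chi$ is Lipschitz and has compact support,
$$|\chi(\lambda)-\chi(\mu)|\le\frac{C|\lambda-\mu|}{\sqrt{(1+\lambda^2)(1+\mu^2)}}=C|\rho(\lambda)-\rho(\mu)| .$$
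The claim now follows from (3). □

**Theorem 4.1.** *For every $A\in\mathcal B(n,b)$ and $0<\varepsilon<1$,*
$$s_U(A,\varepsilon)\le2^{Cb/\varepsilon^2},\qquad s_*(A,\varepsilon)\le2^{Cb/\varepsilon^2},\qquad s_F(A,\varepsilon)\le2^{2^{Cb/\varepsilon^2}} .$$

**Proof.** Subtracting a small positive multiple of $I$ does not change $P_+$, so we may assume that $A$ is nonsingular. Take $L$, $Q$ and $D=\operatorname{diag}(d_j)$ from Proposition 4.1. Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $A$, and put $\ell_i=-\log|\lambda_i|$. For $0<\delta<1$, set
$$W=\lceil1/\delta\rceil,\qquad K=2^{336b/\delta},\qquad s=\lceil bK/\delta^3\rceil .$$

*Step 1: windows of magnitude.* Draw $\theta$ uniformly from $[0,W)$. For $m\in\mathbb Z$, let $J_m=[\theta+mW,\theta+(m+1)W)$. Let $E_m$ and $E_m'$ be the spectral projectors of $L$ and of $QDQ^\top$ for $J_m$. Split $E_m=E_m^++E_m^-$ according to the sign of the eigenvalues of $A$.

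The numbers $\ell_i$ and $d_j$ fall in different windows with probability at most $|\ell_i-d_j|/W$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_m\|E_m-E_m'\|_F^2\le\frac2W\sum_{i,j}|\ell_i-d_j|(u_i^\top q_j)^2\le\frac{2\sqrt6\,n}W\le5\delta n .$$

Define
$$f_m(\lambda)=\sum_{k=0}^W\chi(2^{\theta+mW+k}\lambda).$$
This function takes values in $[0,1]$ and vanishes for $\lambda\le0$. For $\lambda>0$, it equals one if $-\log\lambda\in J_m$, and it vanishes if $-\log\lambda$ is at distance at least one from $J_m$. The expected number of window endpoints within distance one of a given $\ell_i$ is $2/W$. Therefore
$$\mathbb E\sum_{m,\pm}\|f_m(\pm A)-E_m^\pm\|_F^2\le2\delta n .$$
We fix $\theta$ so that
$$\sum_m\|E_m-E_m'\|_F^2+\sum_{m,\pm}\|f_m(\pm A)-E_m^\pm\|_F^2\le7\delta n. \tag{8}$$

*Step 2: each window uses few coordinates.* Let
$$\Omega_m=\{x:\ Q_{xj}^2\ge1/K\text{ for some }j\text{ with }d_j\in J_m\},$$
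and let $X_m$ be the coordinate projector onto $\Omega_m$. Each column of $Q$ contributes at most $K$ indices, so $\sum_m|\Omega_m|\le Kn$.

By Theorem 3.1 and (5), $\sum_m\|(I-X_m)E_m'\|_F^2\le\delta n$. Together with (8), this gives
$$\sum_{m,\pm}\|(I-X_m)E_m^\pm\|_F^2=\sum_m\|(I-X_m)E_m\|_F^2\le16\delta n. \tag{9}$$

*Step 3: cutting the band.* For each $m$, split $[n]$ into intervals that contain at most $s$ elements of $\Omega_m$ each, using $c_m\le|\Omega_m|/s$ cuts. Let $A_m$ be the corresponding block diagonal part of $A$. By Lemma 4.1,
$$\sum_{m,\pm}\|f_m(\pm A)-f_m(\pm A_m)\|_F^2\le C(W+1)^2\,\frac{bKn}s\le C\delta n. \tag{10}$$

Put $G_m^\pm=X_mf_m(\pm A_m)X_m$. After a permutation, this symmetric matrix is block diagonal with blocks of order at most $s$. Moreover,
$$\|E_m^\pm-G_m^\pm\|_F\le2\|(I-X_m)E_m^\pm\|_F+\|E_m^\pm-f_m(\pm A_m)\|_F .$$
From (8)–(10) we conclude that
$$\sum_{m,\pm}\|E_m^\pm-G_m^\pm\|_F^2\le C\delta n. \tag{11}$$

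*Step 4: the bases.* Fix one pair $E=E_m^\pm$, $G=G_m^\pm$, and let $p=\operatorname{rank}E$. The matrix $G$ has an orthonormal eigenbasis of vectors with at most $s$ nonzero entries. Let $\widetilde V$ consist of $p$ of them with the largest eigenvalues. Then $\widetilde V\widetilde V^\top$ is a nearest rank-$p$ orthogonal projector to $G$, so
$$\|E-\widetilde V\widetilde V^\top\|_F\le2\|E-G\|_F .$$

Let $\vartheta_1,\dots,\vartheta_p$ be the principal angles between the ranges of $E$ and $\widetilde V$. The range of $E$ has an orthonormal basis $V$ with
$$\|V-\widetilde V\|_F^2=2\sum_i(1-\cos\vartheta_i)\le2\sum_i\sin^2\vartheta_i=\|E-\widetilde V\widetilde V^\top\|_F^2 .$$

Collect all the matrices $V$ into $U$, and all the $\widetilde V$ into $\widetilde U$. The projectors $E_m^\pm$ are mutually orthogonal and sum to $I$, and $\sum_mE_m^+=P_+$. Hence $U$ is orthogonal and $P_+=U_+U_+^\top$. By (11), $\|U-\widetilde U\|_F^2\le C\delta n$.

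Taking $\delta$ to be a small constant multiple of $\varepsilon^2$ proves the bound on $s_U$. The bound on $s_*$ follows from (2).

*Step 5: the projector in the Frobenius norm.* Put $\gamma=\varepsilon/4$. Now let $s=s_U(A,\gamma)$, with corresponding matrices $U$ and $\widetilde U$, and put $t=s/\gamma^2$. At most $\gamma^2n$ rows of $\widetilde U_+$ have more than $t$ nonzero entries. Set these rows to zero, and call the result $Y$.

The rows of $U_+$ have norm at most one, so $\|U_+-Y\|_F^2\le2\gamma^2n$. Applying the Cauchy–Schwarz inequality in each row gives $\|Y\|_2^2\le t$. Also, $YY^\top$ has at most $ts$ nonzero entries in each row.

Let $Y_1$ be obtained from $Y$ by lowering to one all singular values that exceed one. It is the Frobenius projection of $Y$ onto the convex set of contractions, and this set contains $U_+$. Hence $\|U_+-Y_1\|_F\le\gamma\sqrt{2n}$, and
$$\|P_+-Y_1Y_1^\top\|_F\le3\gamma\sqrt n .$$

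We have $Y_1Y_1^\top=\varphi(YY^\top)$ with $\varphi(x)=\min\{x,1\}$. By Jackson's theorem, some polynomial $\varphi_d$ of degree $d\le Ct/\gamma$ is within $\gamma$ of $\varphi$ on $[0,t]$. The matrix $\varphi_d(YY^\top)$ is then within $\varepsilon\sqrt n$ of $P_+$. It has at most $(1+ts)^d$ nonzero entries in each row, which gives the last bound. □

Combining Theorems 2.2 and 4.1 with the trivial bounds $s_*,s_U\le n$, we obtain the order of the worst case.

**Corollary 4.1.** *Fix $0<\varepsilon\le1/100$. For $n\ge2$ and $b\ge1$, both*
$$\max_{A\in\mathcal B(n,b)}\log\big(2+s_*(A,\varepsilon)\big)\quad\text{and}\quad\max_{A\in\mathcal B(n,b)}\log\big(2+s_U(A,\varepsilon)\big)$$
*are $\Theta(\min\{b,\log n\})$, with constants that depend only on $\varepsilon$.*

The upper bounds extend from the limit of (1) to the whole iteration.

**Corollary 4.2.** *Let $A\in\mathcal B(n,b)$, and let $f$ be nondecreasing on the spectrum of $A$, with values in $[0,1]$. The bounds on $s_*$ and $s_F$ in Theorem 4.1 remain valid, with a larger absolute constant, when $P_+$ is replaced by $f(A)$. In particular they hold for every iterate $B_k$ of (1), uniformly in $k$, for any choice of polynomials from the family of [7].*

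**Proof.** Put $p=\lceil2/\varepsilon\rceil$. The function $f$ is uniformly within $\varepsilon/2$ of the average of the indicators of $\{f\ge i/p\}$, $i\in[p]$. Each of these indicators, applied to $A$, is the positive spectral projector of a shift of $A$. Approximate each projector with error $\varepsilon/2$, and average.

The polynomials of [7] fix $0$ and $1$, and their derivatives are proportional to powers of $t(1-t)$. They are therefore increasing on $[0,1]$. So every $B_k$ has the form $f(A)$ with $f$ as in the statement. □

Two remarks delimit the lower bound.

(*i*) The examples must be very ill-conditioned. If $A$ has condition number $\kappa$, then $P_+$ is a sum of at most $2+\log\kappa$ matrices $\chi(tA)$. Lemma 4.1, with equally spaced cuts, gives
$$s_F(A,\varepsilon)\le Cb(1+\log\kappa)^2/\varepsilon^2 .$$
In Theorem 2.2, therefore, $\log\kappa$ grows at least exponentially with $k$.

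(*ii*) The obstruction concerns $P_+$ and not $A_+$. By Jackson's theorem, a polynomial in $A$ with $O(b/\varepsilon)$ entries per row is within $\varepsilon\|A\|_2$ of $A_+$ in the spectral norm. The exponential cost arises from running (1) until $B_k$ is close to the projector, which is what the stopping rules of [7] are designed to detect.

## 5. Conclusions and future work

No reordering or dropping rule can give a method that approximates $P_+$ by a sparse matrix, for all banded inputs, with storage linear in $n$ and polynomial in $b$. A logarithmic bandwidth already allows a projector that needs $\Omega(n^2)$ entries. For fixed bandwidth and fixed normalized accuracy, however, linear storage is always possible, for the projector and for all the iterates, with no assumption on the spectrum.

The worst-case dependence on $b$ is exponential for the projector in the nuclear norm and for its bases in the Frobenius norm. For the projector in the Frobenius norm, we have only placed it between exponential and doubly exponential. The loss occurs in Step 5 of Theorem 4.1, and it would disappear if $\widetilde U$ could be chosen with bounded spectral norm. We have also not determined the best dependence on $\varepsilon$, or whether the sparse approximations can be computed in a nearly linear number of operations.

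## References

[1] N. Ailon, A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy, Chic. J. Theoret. Comput. Sci. (2013).

[2] S. Ambikasaran, Generalized Rybicki Press algorithm, Numer. Linear Algebra Appl. 22 (2015) 1102–1114.

[3] M. Benzi, P. Boito, N. Razouk, Decay properties of spectral projectors with applications to electronic structure, SIAM Rev. 55 (2013) 3–64.

[4] M. Benzi, M. Rinelli, Refined decay bounds on the entries of spectral projectors associated with sparse Hermitian matrices, Linear Algebra Appl. 647 (2022) 1–30.

[5] M. Dereziński, R. Khanna, M.W. Mahoney, Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method, in: Advances in Neural Information Processing Systems 33, 2020.

[6] J. Ellenberg, N. Libedinsky, D. Plaza, J. Simental, G. Williamson, Bruhat intervals that are large hypercubes, arXiv:2601.01235, 2026.

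[7] J.B. Francisco, D.S. Gonçalves, A fixed-point method for approximate projection onto the positive semidefinite cone, Linear Algebra Appl. 523 (2017) 59–78.

[8] I.I. Hirschman, A note on entropy, Amer. J. Math. 79 (1957) 152–156.

[9] D. Kressner, A. Šušnjara, Fast computation of spectral projectors of banded matrices, SIAM J. Matrix Anal. Appl. 38 (2017) 984–1009.

[10] I. Krishtal, T. Strohmer, T. Wertz, Localization of matrix factorizations, Found. Comput. Math. 15 (2015) 931–951.

[11] R. Lyons, Determinantal probability measures, Publ. Math. Inst. Hautes Études Sci. 98 (2003) 167–212.

[12] G. Vitagliano, A. Riera, J.I. Latorre, Volume-law scaling for the entanglement entropy in spin-1/2 chains, New J. Phys. 12 (2010) 113049.
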